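# Learning Nested Regressions With a Single Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested regression is the conditional mean of a nonlinear function of another conditional mean. Regression with missing responses and optimal treatment regimes both lead to such targets. They are usually learned in stages, with estimated nuisance functions plugged into the next loss. We determine when one fixed loss can replace the stages. For bounded two-level targets with a finite outcome, we prove that a regular joint loss exists if and only if the nonlinearity is a difference of convex functions, and that the loss can then be taken convex. We extend the construction to any depth. In particular, we give a convex loss whose minimizers are optimal dynamic treatment regimes, for any number of stages and treatments. It uses neither the propensity scores nor a lower bound on them, and it satisfies a linear regret bound. For the resulting kernel machines we obtain an oracle inequality, universal consistency, and learning rates.

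## 1 Introduction

We study learning problems in which the natural loss depends on unknown features of the distribution. Suppose that a hospital measures an expensive outcome for only some patients, chosen on the basis of their full medical charts. We want to predict this outcome from a few routine variables. A regression on the complete cases is biased, because the routine variables do not explain who was measured. The correct target is nested: first take the mean outcome among measured patients with a given chart, and then average it given the routine variables.

Dynamic treatment regimes give a deeper example. The value of today's treatment is the conditional mean of the value of the best treatment tomorrow. Conditional means and maxima therefore alternate, once for each stage.

Such targets are usually learned in steps. One estimates propensity scores or outcome regressions, freezes them, and inserts them into a second loss (Robins, Rotnitzky and Zhao, 1994; Bang and Robins, 2005; Foster and Syrgkanis, 2023). Ordinary regression needs no such steps. It has one convex loss, fixed before the data are seen, that serves for both fitting and validation. We ask which nested targets have a single loss of this kind, when the loss may also involve auxiliary score functions that are fitted at the same time.

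For treatment regimes this question has a specific history. Zhao et al. (2015) proposed learning all stages at once with an inverse-probability-weighted hinge loss. Laha et al. (2024) showed that this loss, and a broad class of smooth convex ones, are not Fisher consistent, and asked whether any convex surrogate is. Laha et al. (2025) extended the negative result and concluded that model-free learning of regimes is likely to require nonconvex optimization. Both papers assume known propensity scores, and the first lists unknown ones among its open questions.

We first construct convex joint losses. The construction applies at any depth when the nonlinearities are differences of Lipschitz convex functions. For missing responses it shows that three familiar losses, whose sum is not convex, become jointly convex after a change of variables. For treatment regimes it gives one convex loss that is Fisher consistent for every observational distribution with overlap. The treatment is chosen by the largest score, and nothing is estimated in advance. To our knowledge no such loss was known.

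We then prove a converse. If a joint loss learns a two-level target, its nonlinearity must be a difference of convex functions. The loss may be nonconvex and nonsmooth, its inner scores may be arbitrary, and the target may be any function of finitely many outer scores. We require only the uniqueness and continuity stated in Definition 4.1. Thus convexity costs nothing in this setting. It also follows that the fraction of patients with a positive conditional treatment effect has no such loss, and that every such loss for missing responses is unbounded below unless the overlap is restricted.

The closest earlier work is in property elicitation. Fissler and Ziegel (2016) and Frongillo and Kash (2021) show how to elicit a minimal expected loss together with its minimizer. This yields joint losses, generally nonconvex, for concave nonlinearities. Savage (1971) characterized the losses that report a mean directly. Our converse extends part of his argument to means reported through an arbitrary link. In causal inference, Shi, Blei and Veitch (2019) and Chernozhukov et al. (2022) train nuisance functions jointly with nonconvex objectives.

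Our construction combines several known tools. The scores are Lagrange multipliers for the regression equations, as in linear programming for control (Manne, 1960) and the saddle-point method of Dai et al. (2017). The excess risk is a sum of Fenchel–Young gaps (Blondel, Martins and Niculae, 2020). The weights across levels follow the composition rule for differences of convex functions (Hartman, 1959). Adding a maximum to the potential in order to obtain a linear regret bound is an idea of Cao et al. (2025).

Section 2 fixes the notation and Section 3 defines the losses. Section 4 states the results and Section 5 discusses their limits. Calculations and proofs are in the appendices.

## 2 Preliminaries

Let $O$ be an observation in a standard Borel space. Let $X_0,\dots,X_T$ be functions of $O$ such that $X_{t-1}$ is a function of $X_t$, and let $Z\in\mathbb R^{d_T}$ be a bounded function of $O$. Write $|\cdot|$ for the Euclidean norm. Let $\mathcal M_t\subset\mathbb R^{d_t}$ be bounded convex sets, with $\mathcal M_0$ the closed unit ball. For $t\ge1$, let $\varphi_t(x,m)\in\mathbb R^{d_{t-1}}$ be a known bounded map, measurable in $x$ and continuous in $m\in\mathcal M_t$. The *nested regression* is

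$$m_T=E[Z\mid X_T],\qquad m_{t-1}=E[\varphi_t(X_t,m_t)\mid X_{t-1}],\quad t=T,\dots,1. \tag{2.1}$$

We consider distributions under which $m_t\in\mathcal M_t$. The target is $m_0$.

In regression with missing responses, $O=(X_1,M,MY)$, where $M\in\{0,1\}$ indicates whether $Y\in[-1,1]$ is observed. The target is $E[Y\mid X_0]$ for a given function $X_0$ of $X_1$.

**Assumption 2.1.** $M$ and $Y$ are independent given $X_1$, and $\pi(X_1)=P(M=1\mid X_1)\ge c$ for some unknown $c>0$.

This is (2.1) with $T=1$, $Z=(M,MY)$, $\mathcal M_1=\{(p,b):0<p\le1,\ |b|\le p\}$ and $\varphi_1(p,b)=b/p$.

For treatment regimes, $O=(H_1,A_1,\dots,H_T,A_T,Y)$. The history $H_t$ contains $(H_{t-1},A_{t-1})$, the treatment $A_t$ lies in $\{1,\dots,k\}$ with $k\ge2$, and $Y\in[0,1]$ is the total reward.

**Assumption 2.2.** $\pi_t(a)=P(A_t=a\mid H_t)\ge c$ for all $t$ and $a$, for some unknown $c>0$.

Put $V_{T+1}=Y$, $Q_t(a)=E[V_{t+1}\mid H_t,A_t=a]$ and $V_t=\max_aQ_t(a)$. For a regime $d=(d_t(H_t))_{t\le T}$, define

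$$\omega_t=\prod_{j\le t}\frac{1\{A_j=d_j\}}{\pi_j(A_j)},\qquad \operatorname{Reg}(d)=E[V_1]-E[\omega_TY].$$

Under the usual causal assumptions of consistency and sequential ignorability, $\operatorname{Reg}(d)$ is the reward lost relative to the optimal regime. Since $E[\omega_tV_{t+1}]=E[\omega_{t-1}Q_t(d_t)]$, telescoping gives the standard identity (Murphy, 2005)

$$\operatorname{Reg}(d)=\sum_{t=1}^TE\big[\omega_{t-1}\{V_t-Q_t(d_t)\}\big]. \tag{2.2}$$

A *score function* $f=(f_t)$ consists of bounded measurable vector-valued functions, where $f_t$ depends only on $X_t$, or on $H_t$ for regimes. A *joint loss* $\ell(z;O)$ is a fixed function of the score values $z=(z_t)$ and the observation. Write $R(f)=E\,\ell(f(O);O)$ and $R^*=\inf_fR(f)$.

For the kernel machines, suppose that each $X_t$ or $H_t$ lies in a compact metric space with a universal kernel bounded by one. Let $\mathcal H$ be the space of score functions whose coordinates lie in the corresponding reproducing kernel Hilbert spaces. Let $\|f\|^2$ be the sum of their squared norms, so that $|f(O)|\le\|f\|$. Given independent observations $O_1,\dots,O_n$, define

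$$\hat f_\lambda=\operatorname*{arg\,min}_{f\in\mathcal H}\ \lambda\|f\|^2+\frac1n\sum_{i=1}^n\ell(f(O_i);O_i). \tag{2.3}$$

For a convex loss, the representer theorem makes (2.3) a single finite-dimensional convex program.

## 3 Convex losses for nested regressions

We give a general construction and then treat the two examples.

### 3.1 The general loss

Let $C_0(m)=|m|^2/2$. For $t\ge1$, choose a continuous *potential* $C_t$ on $\mathcal M_t$ that is bounded below. Define

$$F_0(z_0)=\sup_{m\in\mathcal M_0}\{\langle z_0,m\rangle-C_0(m)\},$$

$$F_t(x;z_{t-1},z_t)=\sup_{m\in\mathcal M_t}\{\langle z_t,m\rangle-C_t(m)-\langle z_{t-1},\varphi_t(x,m)\rangle\},$$

and

$$\ell(z;O)=F_0(z_0)+\sum_{t=1}^TF_t(X_t;z_{t-1},z_t)-\langle z_T,Z\rangle. \tag{3.1}$$

Each $F_t$ is a supremum of affine functions of the scores with bounded slopes. Hence $\ell$ is finite, jointly convex and Lipschitz.

For a score function $f$, let $D_t\ge0$ be the amount by which the true $m_t$ falls short of the supremum:

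$$D_t=F_t-\langle f_t,m_t\rangle+C_t(m_t)+\langle f_{t-1},\varphi_t(X_t,m_t)\rangle.$$

The last term is omitted for $t=0$.

**Lemma 3.1.** *If each $C_t(m_t)$ is integrable, then $R(f)=\sum_{t=0}^TE D_t-\sum_{t=0}^TE\,C_t(m_t)$.*

*Proof.* By (2.1), $E\langle f_{t-1},\varphi_t(X_t,m_t)\rangle=E\langle f_{t-1},m_{t-1}\rangle$. So the inner products in $\sum_tED_t$ cancel, except for $-E\langle f_T,m_T\rangle=-E\langle f_T,Z\rangle$. ∎

The potentials will be chosen so that all the gaps $D_t$ can vanish together.

### 3.2 Missing responses

Take $C_1(p,b)=(1+b^2)/(2p)$. We use the following fact here and for regimes:

$$\frac{1+b^2+2ub}{p}=\frac{(b+u)^2}{p}+\frac{1-u^2}{p}\quad\text{is convex in }(p,b),\ p>0,\text{ whenever }|u|\le1. \tag{3.2}$$

Let $u\in[-1,1]$ be a prediction, $\alpha\ge1$ a candidate inverse propensity, and $\mu\in[-1,1]$ a candidate outcome regression. At the scores

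$$z_0=u,\qquad z_1=\Big(-\frac{\alpha^2+\mu^2}{2}-u\alpha\mu,\ \ \mu+u\alpha\Big), \tag{3.3}$$

Appendix A shows that

$$2\ell=\big[u^2-2u\{\mu+M\alpha(Y-\mu)\}\big]+\big[M\alpha^2-2\alpha\big]+M\big[\mu^2-2\mu Y\big]. \tag{3.4}$$

Up to terms free of $u$, the first bracket is the doubly-robust quadratic loss, which Liu and Goldberg (2018) showed to be convex in $u$ for fixed nuisances. The second is the Riesz loss for the inverse propensity (Chernozhukov et al., 2022). The third is complete-case least squares. The sum is not convex in $(u,\alpha,\mu)$, as the case $M=0$ shows. In the coordinates (3.3) it is the restriction of a convex function.

### 3.3 Dynamic treatment regimes

With several stages, the scores grow like products of inverse propensities. Since $c$ is unknown, no fixed weighting of the potentials can dominate them. We therefore learn the weights too, through one extra score per stage.

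Let $\mathcal M$ be the set of $m=(p,b,e)$ with $p\in(0,1]^k$, $0\le b_a\le p_a$ and $e\ge0$. Define

$$N(m)=\max_a\frac{b_a}{p_a},\qquad J(m)=\sum_a\frac{1+b_a^2}{p_a},\qquad W(m)=J(m)+3\Big(e+\sum_ap_a^{-T}\Big)^{1+1/T}.$$

By (3.2), the functions $N+J$, $W$ and $N+W$ are convex. Hence the set

$$\mathcal K=\{(m,v,w):\ m\in\mathcal M,\ \ 0\le v\le1,\ \ w\ge W(m),\ \ v+w\ge N(m)+W(m)\}$$

is convex. For $\xi,\sigma,s\in\mathbb R$ and $x,y\in\mathbb R^k$, put

$$F(\xi,\sigma;x,y,s)=\sup_{(m,v,w)\in\mathcal K}\Big\{\langle x,b\rangle+\langle y,p\rangle+se-\xi v-\sigma w-N(m)-J(m)-\frac{w^2}2\Big\}. \tag{3.5}$$

This is a concave maximization in $2k+3$ variables.

The score at stage $t$ is $z_t=(x_t,y_t,s_t)\in\mathbb R^{2k+1}$. Let $\xi_1=\sigma_1=0$, and let $\xi_t=x_{t-1}(A_{t-1})$ and $\sigma_t=s_{t-1}$ for $t\ge2$. The loss is

$$\ell(z;O)=\sum_{t=1}^T\big\{F(\xi_t,\sigma_t;x_t,y_t,s_t)-y_t(A_t)\big\}-Y\,x_T(A_T). \tag{3.6}$$

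It is jointly convex, and it depends on the observation only through the treatments and the reward. The regime $d^f$ assigns a treatment in $\arg\max_ax_t(a)$, with ties broken by any measurable rule.

## 4 Theoretical results

### 4.1 Definitions and conditions

For the converse we use the simplest nested problem. Let $\mathcal Q$ be a convex set of distributions on an outcome space $\mathcal Z$, and let $\varphi:\mathcal Q\to\mathbb R$. A *population* is a finitely supported distribution $\nu=\sum_iw_i\delta_{q_i}$ on $\mathcal Q$. It describes a covariate that equals $i$ with probability $w_i$, and an outcome with conditional law $q_i$. The target is

$$\theta(\nu)=\sum_iw_i\varphi(q_i).$$

A joint loss is now a real function $\ell(u,v,z)$, integrable in the outcome $z$ under each $q\in\mathcal Q$. The outer score $u\in\mathcal U\subset\mathbb R^r$ is shared by the population. The inner score $v$ lies in an arbitrary set and may depend on the covariate. Minimizing over the inner scores gives

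$$G(u,q)=\inf_v\int\ell(u,v,z)\,dq(z),\qquad G(u,\nu)=\sum_iw_iG(u,q_i).$$

**Definition 4.1.** The loss is *regular* if:

1. $G(u,q)$ is finite and continuous in $u$;
2. $G(\cdot,\nu)$ has a unique minimizer $u(\nu)$ for every population $\nu$;
3. for every fixed finite list $q_1,\dots,q_n$, the minimizer $u(\nu)$ is continuous on the closed simplex of weights.

It *learns* $\varphi$ if there is a function $g$ such that $g(u(\nu))=\theta(\nu)$ for all $\nu$.

Nothing is assumed about $g$, and $r$ may be any finite number. For the positive results we use two conditions.

**Condition 4.1.** There are $L\ge1$ and functions $\Gamma_t$ on $\mathcal M_t$ such that $\Gamma_t+\langle a,\varphi_t(x,\cdot)\rangle$ is convex and $L$-Lipschitz for all $t\ge1$, all $x$ and all $|a|\le1$.

**Condition 4.2.** The loss is convex and $\ell(0;\cdot)$ is bounded. There are $K>0$ and $\beta\in\{0,1\}$ such that, for every $a>0$, $\ell(\cdot\,;O)$ is $K(1+a)^\beta$-Lipschitz on $\{|z|\le a\}$.

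**Remark 4.1.** Condition 4.1 holds when the maps $\varphi_t(x,\cdot)$ have uniformly bounded and uniformly Lipschitz derivatives, with $\Gamma_t$ a multiple of $|m|^2$. It also holds when their coordinates are differences of Lipschitz convex functions from a finite list, with $\Gamma_t$ a multiple of the sum of that list.

The loss (3.1) satisfies Condition 4.2 with $\beta=0$. On $\mathcal K$ we have $0\le e\le w$, and $b,p,v$ are bounded. So the loss (3.6) is bounded in absolute value by a constant times $(1+|z|)^2$. Being convex, it satisfies Condition 4.2 with $\beta=1$.

### 4.2 Characterization of the learnable targets

**Theorem 4.1.** *If a regular loss learns $\varphi$, then there are $u',u''\in\mathcal U$, $\tau>0$ and $\kappa\in\mathbb R$ such that*

$$\tau\varphi(q)+\kappa=G(u'',q)-G(u',q)\qquad\text{for all }q\in\mathcal Q.$$

*In particular, $\varphi$ is a difference of convex functions on $\mathcal Q$.*

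The proof is in Appendix B.1. Together with Section 3.1, it gives the following equivalence.

**Theorem 4.2.** *Let $\mathcal Z$ be finite, let $\mathcal Q$ be convex and relatively open, and let $\varphi$ be bounded. The following are equivalent.*

1. *Some regular loss learns $\varphi$.*
2. *$\varphi$ is a difference of convex functions on $\mathcal Q$.*
3. *Some regular, jointly convex, Lipschitz loss, with one outer score and $|\mathcal Z|$ inner scores, has $u(\nu)=\theta(\nu)$ for all $\nu$.*

**Corollary 4.1.**

*(a) In a randomized trial with a binary treatment and a binary response, no regular loss learns the fraction of the population whose conditional treatment effect is positive.*

*(b) Let $Y\in\{-1,1\}$ be missing at random. A regular loss that learns $E[Y]$ for all conditional laws of $(M,MY)$ with full support is unbounded below.*

Thus the term $-2\alpha$ in (3.4), which has no lower bound, reflects a feature of every such loss.

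### 4.3 Risk bounds for the proposed losses

Let $\bar f_0$ be the projection of $f_0$ onto the unit ball.

**Theorem 4.3.** *Consider the loss (3.1) in either of the following cases:*

*(a) Condition 4.1 holds and $C_t=L^{t-1}\Gamma_t$ for $t\ge1$;*

*(b) the loss is that of Section 3.2, and Assumption 2.1 holds.*

*Then $R^*$ is attained, and every score function satisfies*

$$E|\bar f_0-m_0|^2\le2\{R(f)-R^*\}.$$

**Theorem 4.4.** *Let Assumption 2.2 hold and let $\ell$ be the loss (3.6). Then $R^*$ is attained by scores of size $c^{-O(T)}$, and every score function satisfies*

$$\sum_{t=1}^TE\big[\pi_t(d_t^f)\{V_t-Q_t(d_t^f)\}\big]\le R(f)-R^*.$$

*Consequently, $\operatorname{Reg}(d^f)\le c^{-T}\{R(f)-R^*\}$.*

Note that $c$ enters the bounds but not the loss. The first inequality also shows that a minimizer chooses an optimal treatment at almost every history, including those that follow a suboptimal treatment.

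### 4.4 Consistency and learning rates of the kernel machines

Let $A(\lambda)=\inf_{f\in\mathcal H}\{\lambda\|f\|^2+R(f)\}-R^*$ be the approximation error.

**Theorem 4.5.** *Under Condition 4.2, if $R^*$ is attained, then for all $n$ and $\lambda>0$,*

$$E\,R(\hat f_\lambda)-R^*\le A(\lambda)+\frac{K^2(1+K/\lambda)^{2\beta}}{\lambda n},$$

*and $A(\lambda)\to0$ as $\lambda\to0$.*

Combining this with Theorems 4.3 and 4.4 gives the following.

**Corollary 4.2.** *Let $\lambda_n\to0$ and $n\lambda_n^{1+2\beta}\to\infty$. In the setting of Theorem 4.3, where $\beta=0$, the expected squared error of the projected estimate tends to zero. In the setting of Theorem 4.4, where $\beta=1$, the expected regret tends to zero. If $A(\lambda)=O(\lambda^\gamma)$ for some $\gamma\in(0,1]$, then $\lambda_n=n^{-1/(\gamma+1+2\beta)}$ gives the rate $n^{-\gamma/(\gamma+1+2\beta)}$ in each case.*

## 5 Conclusion and discussion

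We showed that a bounded two-level target with a finite outcome has a regular joint loss exactly when its nonlinearity is a difference of convex functions, and that it then has a convex one. We also showed that optimal treatment regimes can be learned from observational data by one convex minimization. The regime loss uses auxiliary scores and is not an inverse-probability weight times a margin loss. It therefore lies outside the class covered by the impossibility theorems of Laha et al. (2024, 2025).

The results have three limits. The converse assumes a unique outer minimizer. At greater depth, the general construction needs the Lipschitz bound of Condition 4.1, which we removed only for regimes. Finally, the excess risk includes the errors of the auxiliary scores, so Corollary 4.2 claims neither minimax rates nor the product-of-errors rates of staged doubly-robust methods. Whether a single convex program can attain those rates remains open.

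## Appendix A. Calculation for Section 3.2

For $|u|\le1$, the function $\Psi=C_1+u\varphi_1=(1+b^2+2ub)/(2p)$ is convex by (3.2). Its gradient at $(p,b)=(1/\alpha,\mu/\alpha)\in\mathcal M_1$ is the vector $z_1$ of (3.3). So this point attains the supremum that defines $F_1$, and

$$F_1=p\,\partial_p\Psi+b\,\partial_b\Psi-\Psi=\frac{b^2+ub}{p}-2\Psi=-\alpha-u\mu.$$

Also $F_0(u)=u^2/2$. Therefore

$$\ell=\frac{u^2}2-\alpha-u\mu+M\Big(\frac{\alpha^2+\mu^2}2+u\alpha\mu\Big)-MY(\mu+u\alpha),$$

which is (3.4).

## Appendix B. Proofs of theoretical results

### B.1 Proof of Theorem 4.1

We use two classical theorems. By the Borsuk–Ulam theorem, a continuous map from an $r$-dimensional sphere to $\mathbb R^r$ takes equal values at some pair of antipodal points. By Straszewicz's theorem, every extreme point of a compact convex set in finite dimension is a limit of exposed points (Rockafellar, 1970, Theorem 18.6).

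If $\varphi$ is constant, take $u'=u''$. Assume that it is not. For finite $S\subset\mathcal Q$, let $\mathcal P_S$ be the simplex of populations supported in $S$. Interior and boundary are understood relative to this simplex. The function

$$B(\nu)=\min_uG(u,\nu)=G(u(\nu),\nu)$$

is concave and continuous on $\mathcal P_S$. By uniqueness of the minimizer, the *fibre* $\{\nu\in\mathcal P_S:u(\nu)=u\}$ is the zero set of the nonnegative convex function $G(u,\cdot)-B$. So every fibre is compact and convex.

**Step 1: choosing a support.** Call $S$ *rigid* if some interior point of $\mathcal P_S$ is an extreme point of its fibre. A pair $\{q,q'\}$ with $\varphi(q)\ne\varphi(q')$ is rigid, because $\theta$, and hence $u(\cdot)$, is injective on its simplex.

If $|S|\ge r+2$, every interior point $\nu$ is the center of an $r$-sphere in $\mathcal P_S$. By the Borsuk–Ulam theorem, two antipodal points of this sphere lie in one fibre. Their midpoint $\nu$ lies in the same fibre and is not extreme. Hence rigid sets have at most $r+1$ elements. Fix a rigid $S$ of largest cardinality, so $|S|\ge2$.

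**Step 2: a path of outer scores.** Let $\bar\nu$ be an interior point that is extreme in its fibre. Choose $y_0<\min_{\mathcal P_S} B$ and consider the compact convex set

$$\mathcal B=\{(\nu,y):\nu\in\mathcal P_S,\ y_0\le y\le B(\nu)\}.$$

The equation $y=G(u(\bar\nu),\nu)$ defines a face of $\mathcal B$, which is an affine copy of the fibre of $\bar\nu$. So $(\bar\nu,B(\bar\nu))$ is extreme in $\mathcal B$. By Straszewicz's theorem, $\mathcal B$ has an exposed point $(\nu^\circ,B(\nu^\circ))$ with $\nu^\circ$ interior.

The linear functional maximized only at this point has a positive coefficient on $y$, since otherwise $(\nu^\circ,y_0)$ would do at least as well. Hence there is a function $\gamma(\nu)=\sum_{q\in S}\nu(q)\gamma(q)$ such that $\gamma\ge B$ on $\mathcal P_S$, with equality only at $\nu^\circ$.

Let $\eta>0$ be the minimum of $\gamma-B$ on the boundary of $\mathcal P_S$. Choose $\tau_0>0$ with $\tau_0(\max_S\varphi-\min_S\varphi)\le\eta/2$. For $\tau\in[0,\tau_0]$, let $\nu_\tau$ minimize $\gamma+\tau\theta-B$ on $\mathcal P_S$, and put $u_\tau=u(\nu_\tau)$. On the boundary this function exceeds its minimum by at least $\eta/2$, so $\nu_\tau$ is interior.

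Let $h$ be a signed measure on $S$ with total mass zero, and extend $\gamma$, $\theta$ and $G(u,\cdot)$ linearly. For small $\delta>0$,

$$\delta(\gamma+\tau\theta)(h)\ \ge\ B(\nu_\tau+\delta h)-B(\nu_\tau)\ \ge\ \delta\,G\big(u(\nu_\tau+\delta h),h\big).$$

The first inequality is the minimality of $\nu_\tau$. The second uses $B(\nu_\tau)\le G(u(\nu_\tau+\delta h),\nu_\tau)$. Divide by $\delta$, let $\delta\to0$, and repeat with $-h$. This gives a constant $\kappa_\tau$ such that

$$G(u_\tau,q)=\gamma(q)+\tau\varphi(q)+\kappa_\tau\qquad\text{for all }q\in S. \tag{B.1}$$

Since $G(u_\tau,\cdot)-B$ vanishes at $\nu_\tau$, it follows that

$$G(u_\tau,\nu)-B(\nu)\ge\eta/2\qquad\text{for }\nu\text{ on the boundary of }\mathcal P_S. \tag{B.2}$$

**Step 3: the fibres reach every other law.** Fix $q\in\mathcal Q\setminus S$ and let $S'=S\cup\{q\}$. We show that there is $\varepsilon>0$ such that, for every $\tau\in[0,\tau_0]$, some $\nu_\tau'\in\mathcal P_{S'}$ satisfies $u(\nu'_\tau)=u_\tau$ and $\nu'_\tau(q)\ge\varepsilon$.

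For $j\ge2$, consider the fibre in $\mathcal P_{S'}$ that contains $(1-1/j)\nu_\tau+\delta_q/j$. The mass at $q$ attains its maximum over this fibre at an extreme point, and that maximum is positive. Since $S'$ is not rigid, this extreme point gives zero mass to some element of $S$.

Take a convergent subsequence of these extreme points as $j\to\infty$. By continuity of $u(\cdot)$, the limit $\nu'_\tau$ satisfies $u(\nu'_\tau)=u_\tau$. It has the form $(1-s)\nu+s\delta_q$, with $\nu$ on the boundary of $\mathcal P_S$. Let $\Lambda$ be the maximum of $|G(u(\cdot),q)|$ on $\mathcal P_S$. By (B.2),

$$0\ge G(u_\tau,\nu_\tau')-G(u(\nu),\nu_\tau')\ge(1-s)\eta/2-2s\Lambda.$$

Thus $s\ge\varepsilon:=\eta/(\eta+4\Lambda)$.

**Step 4: extending (B.1) to $q$.** Put $e(\tau)=G(u_\tau,q)-\tau\varphi(q)-\kappa_\tau$ and $\theta_\tau=g(u_\tau)$. For $\sigma,\tau\in[0,\tau_0]$ and $\nu\in\mathcal P_{S'}$, equation (B.1) gives

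$$G(u_\sigma,\nu)-G(u_\tau,\nu)=(\sigma-\tau)\theta(\nu)+\kappa_\sigma-\kappa_\tau+\nu(q)\{e(\sigma)-e(\tau)\}.$$

The left side is nonnegative at $\nu_\tau$ and at $\nu'_\tau$. Both populations have target $\theta_\tau$, because the loss learns $\varphi$.

Write $a_{\sigma\tau}=(\sigma-\tau)\theta_\tau+\kappa_\sigma-\kappa_\tau$. The first population gives $a_{\sigma\tau}\ge0$. The second then gives $e(\tau)-e(\sigma)\le a_{\sigma\tau}/\varepsilon$. Exchanging $\sigma$ and $\tau$, we obtain

$$|e(\sigma)-e(\tau)|\le\frac{a_{\sigma\tau}+a_{\tau\sigma}}{\varepsilon}=\frac{(\sigma-\tau)(\theta_\tau-\theta_\sigma)}{\varepsilon}.$$

Sum this inequality over a partition of $[0,\tau_0]$ into $n$ equal intervals. The right side telescopes, so

$$|e(\tau_0)-e(0)|\le\frac{\tau_0(\theta_0-\theta_{\tau_0})}{n\varepsilon}\longrightarrow0.$$

Hence $G(u_{\tau_0},q)-G(u_0,q)=\tau_0\varphi(q)+\kappa_{\tau_0}-\kappa_0$. The same identity holds on $S$ by (B.1), and the scores and constants in it were chosen before $q$.

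Finally, $G(u,\cdot)$ is an infimum of affine functions of $q$, so it is concave. ∎

### B.2 Proof of Theorem 4.2

Statement 3 implies statement 1, and Theorem 4.1 shows that statement 1 implies statement 2.

Assume statement 2. By rescaling $\varphi$ and the outer score, we may suppose that $|\varphi|<1$. Write $\varphi=\psi_1-\psi_2$ with $\psi_1,\psi_2$ convex, and set $C_1=\psi_1+\psi_2$. A finite convex function on a relatively open convex set is continuous and has a subgradient at every point (Rockafellar, 1970, Theorems 10.1 and 23.4). In particular, $C_1$ is bounded below on $\mathcal Q$.

Use the loss (3.1) with $T=1$, $\mathcal M_1=\mathcal Q$, $\varphi_1=\varphi$, and $Z$ the indicator vector of the outcome. By the definition of $F_1$,

$$G(u,q)\ge F_0(u)-u\varphi(q)-C_1(q).$$

For $|u|\le1$ the function $C_1+u\varphi$ is convex, and taking $v$ to be its subgradient at $q$ gives equality. Thus $G(\cdot,q)$ is finite. It is convex, as a partial infimum of a convex function, and hence continuous.

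The function $F_0(u)-u\theta(\nu)$ has the unique minimizer $\theta(\nu)\in(-1,1)$, and the lower bound is an equality there. Therefore $u(\nu)=\theta(\nu)$, and the loss is regular. ∎

### B.3 Proof of Corollary 4.1

(a) Restrict to the relatively open convex set of conditional laws with the given treatment probability and with success probabilities $\mu_0,\mu_1\in(0,1)$. On this set $\varphi=1\{\mu_1>\mu_0\}$ is discontinuous, whereas a difference of convex functions is continuous.

(b) Here $\mathcal Q$ is the open simplex on three outcomes and $\varphi=b/p$. If the loss is bounded below, then each $G(u,\cdot)$ is a bounded concave function on $\mathcal Q$. Such a function has the same finite limit along all segments from interior points to a given boundary point (Rockafellar, 1970, Theorem 7.5). By Theorem 4.1, so does $\varphi$.

Take the boundary point $p=b=0$. Along each segment to it, $\varphi$ is constant, and the constant can be any number in $(-1,1)$. This is a contradiction. ∎

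### B.4 Proof of Theorem 4.3

We first find a score function $f^*$ for which all the gaps vanish. Take $f_0^*=m_0$, which gives $D_0=0$.

In case (a), suppose that $|f^*_{t-1}|\le L^{t-1}$. By Condition 4.1, the function

$$\Psi=C_t+\langle f_{t-1}^*,\varphi_t(X_t,\cdot)\rangle$$

is convex and $L^t$-Lipschitz on $\mathcal M_t$. Its extension $m\mapsto\inf_{m'\in\mathcal M_t}\{\Psi(m')+L^t|m-m'|\}$ has the same properties on $\mathbb R^{d_t}$. So $\Psi$ has a subgradient at $m_t$ of norm at most $L^t$.

The set of these subgradients is compact and depends only on $X_t$. Its graph is Borel, because the subgradient inequality need only be checked on a countable dense set. A Borel set with nonempty compact sections has a Borel selection (Kechris, 1995, Theorem 18.18). Let $f_t^*$ be such a selection. Then $D_t=0$ and $|f_t^*|\le L^t$, which completes the induction.

In case (b), define $f_1^*$ by (3.3) with $u=m_0$, $\alpha=1/\pi(X_1)$ and $\mu=E[Y\mid X_1]$. This function is bounded, and $D_1=0$ by Appendix A.

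In both cases each $C_t(m_t)$ is bounded. Lemma 3.1 gives $R(f^*)=R^*$ and

$$R(f)-R^*=\sum_tED_t\ge ED_0.$$

The function $m\mapsto\langle f_0,m\rangle-|m|^2/2$ is $1$-strongly concave, and its maximizer on the unit ball is $\bar f_0$. Hence $D_0\ge|\bar f_0-m_0|^2/2$. ∎

### B.5 Proof of Theorem 4.4

**The risk identity.** Define $m_t=(p_t,b_t,e_t)$ and $w_t$ backward in $t$ by

$$p_{t,a}=\pi_t(a),\quad b_{t,a}=\pi_t(a)Q_t(a),\quad e_T=0,\quad w_t=W(m_t),\quad e_{t-1}=E[w_t\mid H_{t-1}].$$

These are bounded functions of the histories, and $(m_t,V_t,w_t)\in\mathcal K$. Let $D_t\ge0$ be $F(\xi_t,\sigma_t;x_t,y_t,s_t)$ minus the value of the objective in (3.5) at this point.

Conditioning on $H_t$ gives

$$E\langle y_t,p_t\rangle=E\,y_t(A_t),\qquad E\langle x_t,b_t\rangle=E[x_t(A_t)V_{t+1}],$$

and $E[s_te_t]=E[s_tw_{t+1}]$ for $t<T$. The linear terms therefore cancel as in Lemma 3.1, and

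$$R(f)=\sum_tED_t-\sum_tE\big[N(m_t)+J(m_t)+w_t^2/2\big]. \tag{B.3}$$

**All gaps can vanish.** We construct the scores forward in $t$, maintaining $0\le\xi_t\le\sigma_t$. This holds at $t=1$. Let $a^*$ be the smallest maximizer of $Q_t$, and put $\zeta=\sigma_t+w_t$. Since $W\ge3$, we have $\zeta\ge\sigma_t+3$.

For $(m,v,w)\in\mathcal K$, the inequality $w^2/2\ge w_tw-w_t^2/2$ and the constraints of $\mathcal K$ give

$$\xi_tv+\sigma_tw+\frac{w^2}2\ \ge\ \xi_t(v+w)+(\zeta-\xi_t)w-\frac{w_t^2}2\ \ge\ \xi_tN(m)+\zeta W(m)-\frac{w_t^2}2.$$

Also $N(m)\ge b_{a^*}/p_{a^*}$. So the objective in (3.5) is at most

$$\langle x,b\rangle+\langle y,p\rangle+se-\Psi(m)+\frac{w_t^2}2,\qquad\text{where}\quad \Psi=(1+\xi_t)\frac{b_{a^*}}{p_{a^*}}+J+\zeta W,$$

with equality at $(m_t,V_t,w_t)$.

The total coefficient of $J$ in $\Psi$ is $1+\zeta\ge1+\xi_t$, and $W-J$ is convex. Hence $\Psi$ is convex by (3.2). Let $x_t,y_t,s_t$ be its partial gradients in $b,p,e$ at $m_t$. These are measurable functions of $H_t$. With this choice $m_t$ maximizes the last display, so $D_t=0$. Moreover, for every $a$,

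$$0\le x_t(a)=\frac{(1+\xi_t)1\{a=a^*\}}{p_{t,a}}+2(1+\zeta)Q_t(a)\le\frac{3\zeta}{p_{t,a}},$$

$$s_t=3\zeta\Big(1+\frac1T\Big)\Big(e_t+\sum_{a'}p_{t,a'}^{-T}\Big)^{1/T}\ge\frac{3\zeta}{p_{t,a}}.$$

Thus $0\le\xi_{t+1}\le\sigma_{t+1}$, which completes the induction.

To bound these scores, put $K_T=kc^{-T}$ and $K_{t-1}=6K_t^{1+1/T}$. Backward induction gives $e_t+\sum_ap_{t,a}^{-T}\le K_t$ and $w_t\le5K_t^{1+1/T}$. Since $(1+1/T)^T\le3$ and $2\le k\le1/c$, we have $K_t\le(6^TK_T)^3=c^{-O(T)}$. Therefore $s_t\le c^{-O(1)}(\sigma_t+w_t)$, and so $x_t$ and $s_t$ are of size $c^{-O(T)}$. The same holds for $y_t$, because

$$|y_t(a)|\le\frac{1+\xi_t}{c}+\frac{2(1+\zeta)}{c^2}+Ts_tc^{-T-1}.$$

By (B.3), these scores attain $R^*$, and $R(f)-R^*=\sum_tED_t$ for every $f$.

**Each gap bounds the regret of its stage.** Take any scores and fix a history. Write $d=d_t^f$ and drop the index $t$. By the intermediate value theorem, there is $h\in[Q(d),V]$ such that

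$$p_d\{h-Q(d)\}=\sum_{a\ne d}p_a\{Q(a)-h\}_+. \tag{B.4}$$

Define $Q'(d)=h$ and $Q'(a)=\min\{Q(a),h\}$ for $a\neq d$. Let $b'_a=p_aQ'(a)$ and $m'=(p,b',e)$. Then $N(m')=h$.

By (B.4), $b'$ is obtained from $b$ by moving mass to the coordinate $d$, where $x$ is largest. So $\langle x,b'\rangle\ge\langle x,b\rangle$. Every changed coordinate has $Q'(a)=h$, and hence

$$J(m')-J(m)=\sum_ap_a\{Q'(a)^2-Q(a)^2\}\le2h\sum_ap_a\{Q'(a)-Q(a)\}=0.$$

It follows that $W(m')\le W(m)$ and $(m',V,w)\in\mathcal K$. Evaluating the objective in (3.5) at this point gives $D\ge V-h$.

The right side of (B.4) is at most $(1-p_d)(V-h)$. Therefore

$$p_d\{V-Q(d)\}\le V-h\le D.$$

Taking expectations and summing over $t$ proves the first inequality of the theorem. The second follows from (2.2), because $\omega_{t-1}/\pi_t(d_t)\le c^{-t}\le c^{-T}$. ∎

### B.6 Proof of Theorem 4.5

We use the stability argument of Bousquet and Elisseeff (2002). By Condition 4.2, every subgradient of $\ell$ at zero has norm at most $K$, so $\ell(z;O)\ge\ell(0;O)-K|z|$. Comparing the objective (2.3) at $\hat f_\lambda$ and at $0$ gives $\|\hat f_\lambda\|\le K/\lambda$ for every sample. On this ball the loss is Lipschitz with constant $\rho=K(1+K/\lambda)^\beta$.

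Let $\hat f^{(i)}$ be the solution when $O_i$ is replaced by an independent copy. Both objectives are $2\lambda$-strongly convex. Adding their optimality inequalities gives

$$2\lambda\|\hat f_\lambda-\hat f^{(i)}\|^2\le\frac{2\rho}n\|\hat f_\lambda-\hat f^{(i)}\|.$$

So the losses of the two solutions at $O_i$ differ by at most $\rho^2/(\lambda n)$. Also $E\,\ell(\hat f^{(i)}(O_i);O_i)=E\,R(\hat f_\lambda)$. Hence, for every $f\in\mathcal H$,

$$E\,R(\hat f_\lambda)\le E\Big[\frac1n\sum_i\ell(\hat f_\lambda(O_i);O_i)\Big]+\frac{\rho^2}{\lambda n}\le\lambda\|f\|^2+R(f)+\frac{\rho^2}{\lambda n}.$$

Taking the infimum over $f$ gives the oracle inequality.

Let $f^*$ be a bounded minimizer of $R$. Since the kernels are universal, there are $f^j\in\mathcal H$ that converge to $f^*$ in $L_2(P)$. By the Cauchy–Schwarz inequality,

$$|R(f^j)-R^*|\le K\,E\big[(1+|f^j|+|f^*|)\,|f^j-f^*|\big]\longrightarrow0.$$

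Hence $A(\lambda)\to0$ as $\lambda\to0$. ∎
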